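# Polyhedron Attention with Smooth Gates: Which Splines Are Computed Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyhedron Attention Module (PAM) multiplies clipped linear gates along the paths of an oblique tree. We ask which splines such a tree computes exactly when its gate is a piecewise polynomial of class $C^{r-1}$ but not $C^r$. The domain is bounded and convex in $\mathbb R^p$, the pieces are polyhedral, and the tree may have any finite size.

We prove that representability is decided by the Taylor terms of degree at most $kr$ along the faces of codimension $k$. It is necessary that all $k$-fold jumps vanish to order $kr$, and order $kr+1$ is sufficient. For all $k,r\ge2$ the extra order cannot be removed. In the plane we identify the remaining obstruction as a quadratic equation of the rational normal curve. We also prove that every $C^{pr-1}$ spline is a sum of polynomials times products of truncated $r$-th powers on its own hyperplanes, and that $C^{pr-2}$ is not enough.

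## Contents

1 Introduction
A Deriving Eq. 2
B A spline is a linear combination of its local models
C Proof of Theorem 1
D Proof of Theorem 2
E Proof of Theorem 3
F Proof of Theorem 4
G Size and Limitations

## 1 Introduction

PAM [1] softens each split of an oblique tree by a buffer, across which the attention changes linearly. Its output is piecewise polynomial, and [1] shows that it approximates smooth functions and matches a ReLU network with probability tending to one. We ask what the tree computes *exactly* once the corners of the buffer are rounded.

Fix a nonempty bounded open convex set $\Omega\subset\mathbb R^p$. A *gate of order* $r\ge1$ is a piecewise polynomial $\gamma$ with finitely many knots that is $C^{r-1}$ but not $C^r$, vanishes on $(-\infty,-1]$, and satisfies $\gamma(t)+\gamma(-t)=1$. Given such a gate, an *order-$r$ PAM* is a function

$$f_{PAM}(x)=\sum_\nu b_\nu(x)\prod_{i\in\mathcal P^l_\nu}\gamma(\lambda_i(x))\prod_{i\in\mathcal P^r_\nu}\gamma(-\lambda_i(x)).\tag{1}$$

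Here $\nu$ runs over the nodes of a finite binary tree, the $b_\nu$ and $\lambda_i$ are affine, and $\mathcal P^l_\nu,\mathcal P^r_\nu$ list the left and right turns on the path to $\nu$. The gate of [1] has order 1, and the cubic smooth-step of [2] has order 2. Our subject is $r\ge2$, although the positive results allow $r=1$.

With $t_+=\max(t,0)$, the order-$r$ PAMs on $\Omega$ are exactly the finite sums

$$\sum q(x)\,(\lambda_1(x))_+^r\cdots(\lambda_j(x))_+^r,\qquad q\text{ polynomial},\ \lambda_i\text{ affine},\ j\ge0.\tag{2}$$

A *spline* $f$ consists of a finite set $\mathcal H$ of hyperplanes $\{\ell_i=0\}$ and a polynomial $f_C$ on each chamber $C$ that they cut from $\Omega$. Any finite polyhedral partition can be refined to this form. We identify functions that agree outside finitely many hyperplanes.

For $x\in\Omega$, let the flat $X(x)$ be the intersection of the hyperplanes through $x$, and let $k=k(x)$ be its codimension. Choose a basis $v_1,\dots,v_k$ modulo the directions of $X(x)$. For $\sigma\in\{\pm1\}^k$, let $C_\sigma$ be the chamber containing

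$$x+\epsilon\sigma_kv_k+\epsilon^2\sigma_{k-1}v_{k-1}+\dots+\epsilon^k\sigma_1v_1$$

for small $\epsilon>0$. A *$k$-fold jump* of $f$ is a polynomial

$$Jf=\sum_\sigma\sigma_1\cdots\sigma_k\,f_{C_\sigma}.\tag{3}$$

It *vanishes to order $s$* if its derivatives of order less than $s$ vanish on $X(x)$.

**Theorem 1.** *A spline $f$ is an order-$r$ PAM on $\Omega$ if and only if, for every $x\in\Omega$, some order-$r$ PAM $g_x$ satisfies*

$$f(y)-g_x(y)=o\big(|y-x|^{rk(x)}\big)\qquad(y\to x).\tag{4}$$

*If this holds and the pieces of $f$ have degree at most $d$, then Eq. 2 can be chosen with $j\le p$ and $\deg q+jr\le d$ in every term.*

The planar case involves one more invariant. Let $f\in C^{r-1}$, and walk counterclockwise around a vertex $x$. At the $i$-th ray the piece changes by $\ell_i^rq_i$, where $\ell_i$ vanishes on that ray. Let $\bar q_i$ be the degree-$r$ Taylor term of $q_i$ at $x$. With $S_r$ the space of binary forms of degree $r$, put

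$$\theta_x(f)=\sum_i\ell_i^r\odot\bar q_i\ \in\ \mathrm{Sym}^2(S_r).\tag{5}$$

The changes add up to zero, so $\theta_x(f)$ lies in the kernel of multiplication $\mathrm{Sym}^2(S_r)\to S_{2r}$. This kernel has dimension $\binom r2$ and consists of the quadrics containing the rational normal curve.

**Theorem 2.** *Let $f$ be a spline on $\Omega$.*

*(a) If $f$ is an order-$r$ PAM, all its $k$-fold jumps vanish to order $kr$.*

*(b) If $f\in C^{r-1}$ and all $k$-fold jumps with $k\ge2$ vanish to order $kr+1$, then $f$ is an order-$r$ PAM.*

*(c) For $p=2$, $f$ is an order-$r$ PAM if and only if $f\in C^{r-1}$, its 2-fold jumps vanish to order $2r$, and $\theta_x(f)=0$ at every vertex.*

These two theorems may use hyperplanes outside $\mathcal H$. The next one does not.

**Theorem 3.** *Every $C^{pr-1}$ spline of degree at most $d$ on $\Omega$ has the form*

$$f=\sum_{|I|\le p}q_I\prod_{i\in I}(\ell_i)_+^r,\qquad\deg q_I+r|I|\le d,\tag{6}$$

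*where the $\ell_i$ define its own hyperplanes. In particular it is an order-$r$ PAM.*

**Theorem 4.** *(a) For all $k,r\ge2$ there is a spline on $\mathbb R^k$, homogeneous of degree $kr$, that is an order-$r$ PAM near every nonzero point but on no neighborhood of $0$. Hence $o$ cannot be replaced by $O$ in Eq. 4, and the condition in Theorem 2(a) is not sufficient.*

*(b) If $pr\ge2$, some $C^{pr-2}$ spline on $\Omega$ is not an order-$r$ PAM.*

For example, no smooth-step tree computes the $C^1$ piecewise quartic

$$\phi(x,t)=\mathbb 1(t>0)\Big[t^2x_+^2-\tfrac14xt\big((x+t)_+^2-(x-t)_+^2\big)\Big]$$

near the origin, whereas both $x\phi$ and $t\phi$ are computed exactly.

**Earlier work.** Axis-parallel products of truncated powers are the basis functions of MARS [3]. Chui and Wang [4] describe planar splines on line arrangements by truncated powers together with additional functions attached to the vertices. Lai and Lim [5] write every continuous spline as a max-min of polynomials. Brunck et al. [6] represent all continuous piecewise affine functions with two ReLU layers, and Hu and Xu [7] obtain all continuous splines by adding a layer of ReLU powers. These last three constructions compose nonsmooth operations, whereas every gate in Eq. 1 reads an affine function of the input. We know of no earlier criterion for Eq. 2 with $p,r\ge2$.

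Several tools are borrowed.

- Iterated jumps and their relation to the Orlik–Solomon algebra go back to Varchenko and Gelfand [8].
- Complexes graded by flats are studied in [11], and [6] also turns a representation problem into the filling of a cycle.
- Lemma 3 is a variant of the exact sequences of Lusztig and Dupont [12].
- Lemma 4 concerns a quotient of a Koszul complex of $r$-th powers. For the Koszul complex itself, Green's bound [13] gives vanishing of $H_n$ from degree $(n+1)r+n$ on. For the quotient we prove vanishing from degree $(n+1)r+1$ on.
- Lemma 6 uses polarization [14] and restriction to a diagonal, in the spirit of [15].

## A Deriving Eq. 2

A gate of order $r$ is a finite sum $\sum_j q_j(t)(t-t_j)_+^r$, so Eq. 1 expands into Eq. 2.

Conversely, let $\mathcal G$ be the algebra on $\Omega$ spanned by products of functions $\gamma(\lambda)$, including the empty product. One such product is the attention at the end of a path. PAMs are closed under addition: attach a copy of the second tree to every leaf of the first, and use that the leaf attentions sum to one. Thus every element of $\mathcal G$ is a PAM.

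Since $\Omega$ is bounded, $\gamma(t_0+\epsilon\lambda)$ is a polynomial in $\epsilon$ for small $\epsilon>0$. Its coefficients lie in $\mathcal G$ by interpolation. If $t_0$ is not a knot and $\gamma'(t_0)\ne0$, the linear coefficient gives $\lambda\in\mathcal G$. If $\gamma^{(r)}$ jumps at $t_0$, the coefficient of $\epsilon^r$ is $c\lambda^r+c'\lambda_+^r$ with $c'\neq0$. Hence $\mathcal G$ contains every sum in Eq. 2.

## B A spline is a linear combination of its local models

In this section $\Omega$ may be unbounded. Write $R=\mathbb R[x_1,\dots,x_p]$.

For a finite-dimensional real vector space $V$, take the exterior algebra with one generator $e_\lambda$ for each line $\mathbb R\lambda\subset V$. Give it the graded derivation $\partial e_\lambda=1$, and write $e_B$ for the product over a tuple $B$. Let $E(V)$ be its quotient by the ideal generated by the $\partial e_B$ with $B$ linearly dependent. This is a direct limit of Orlik–Solomon algebras, and we use two standard facts [9, Ch. 3], [10, §2].

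- **(E1)** $E(V)=\bigoplus_{W\subseteq V}E_W$. The space $E_W$ is spanned by the $e_B$ with $B$ a basis of $W$, and does not depend on $V\supseteq W$.
- **(E2)** A complete flag $\Phi=(W_1\subset\dots\subset W_k=V)$ defines a functional on $E_V$ by $\langle e_{\lambda_1}\cdots e_{\lambda_k},\Phi\rangle=\det\big(\mathbb 1(\lambda_a\in W_b)\big)_{a,b}$. These functionals separate the elements of $E_V$.

If $V\ne0$, then $\partial$ is injective on $E_V$, because $0=\partial(e_\lambda\alpha)=\alpha-e_\lambda\partial\alpha$. For a complete flag $\Phi'$ of a hyperplane $W\subset V$, expansion along the last column gives

$$\langle(\partial\alpha)_W,\Phi'\rangle=(-1)^{k-1}\langle\alpha,(\Phi',V)\rangle.\tag{7}$$

The *local model* $f^x$ is the spline on $\mathbb R^p$ that uses only the hyperplanes through $x$ and agrees with $f$ near $x$. For small $\delta>0$,

$$(f^x)^y=f^{x+\delta(y-x)},\tag{8}$$

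and the hyperplanes through $x+\delta(y-x)$ are those through both $x$ and $y$.

Let $V_x$ be the space of affine functions vanishing on $X(x)$. It has dimension $k=k(x)$. Put $h_\lambda=\mathbb 1(\lambda>0)$ and $h_I=\prod_{\lambda\in I}h_\lambda$. A nontrivial relation $\sum c_i\lambda_i=0$ gives

$$\prod_{c_i>0}h_{\lambda_i}\prod_{c_i<0}(1-h_{\lambda_i})=0.$$

Thus every $h_I$ is a linear combination of the $h_{I'}$ with $I'\subseteq I$ independent. Since chamber indicators are polynomials in the $h_{\ell_i}$, we can write $f^x=\sum c_Ih_I$, with $c_I\in R$ and independent tuples $I$ in $V_x$. Fix an orientation $\chi$ of $V_x$ and define the *symbol*

$$\omega_x(f)=\sum_{|I|=k}\chi(I)\,c_I\,e_I\ \in\ R\otimes E_{V_x}.$$

**Lemma 1.** *(a) Up to sign, the jumps of $f$ at $x$ are the values $\langle\omega_x(f),\Phi\rangle$. In particular the symbol does not depend on the expansion.*

*(b) Let $Y\supset X(x)$ be a flat of codimension $k-1$, with space of equations $W$, and let $v$ be a direction in $Y$ transversal to $X(x)$. For small $\delta>0$,*

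$$(\partial\omega_x(f))_W=\pm\big(\omega_{x+\delta v}(f)-\omega_{x-\delta v}(f)\big).$$

*All other components of $\partial\omega_x(f)$ are zero.*

Proof: (a) Write $\lambda'$ for the linear part of $\lambda$. Given $v_1,\dots,v_k$, let $W_j$ consist of the $\lambda\in V_x$ with $\lambda'(v_b)=0$ for all $b>j$. Every complete flag arises in this way. A form in $W_j\setminus W_{j-1}$ has sign $\sigma_j\operatorname{sign}\lambda'(v_j)$ at the point defining $C_\sigma$.

Both $Jh_I$ and the contribution of $h_I$ to $\langle\omega_x,\Phi\rangle$ therefore vanish unless $I$ has one member $\lambda_j$ in each $W_j\setminus W_{j-1}$. In that case, in this order, $\langle e_I,\Phi\rangle=1$ and

$$Jh_I=\prod_j\operatorname{sign}\lambda_j'(v_j)=\operatorname{sign}\det(\lambda_a'(v_b)).$$

This is $\chi(I)$ times the orientation sign of $(v_1,\dots,v_k)$.

(b) Take $v_k=v$ and split Eq. 3 according to $\sigma_k$. The jump at $x$ becomes the difference of the jumps at $x\pm\delta v$. Apply (a), Eq. 7 and (E2). For the last assertion, expand $f^x$ using only the $\ell_i$. □

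The symbol is unchanged when $x$ moves slightly inside $X(x)$. When we add hyperplanes to $\mathcal H$, we may therefore assume that every new hyperplane through $x$ contains $X(x)$.

**Lemma 2.** *Suppose that $\omega_x(f)=0$ whenever $k(x)>k$. Then $\omega_x(f)$ depends only on $X(x)$ when $k(x)=k$. Moreover, on $\Omega$, $f$ is a linear combination of local models $f^x$ with $k(x)\le k$.*

Proof: By convexity, two generic points of a flat $X$ of codimension $k$ are joined by a path in $X\cap\Omega$ that crosses only flats of codimension $k+1$, transversally. Lemma 1(b) shows that the symbol does not change at a crossing. This proves the first claim. We prove the second by induction on $k$.

**Base Case:** For $k=0$, the first claim says that all pieces coincide.

**Inductive Step:** Choose a generic point $x_X\in X\cap\Omega$ for each flat $X$ of codimension $k$ meeting $\Omega$. Among points with $k(x)\ge k$, the symbol of $f^{x_X}$ is zero unless $X(x)=X$, and there it equals $\omega_x(f)$. Hence $f-\sum_Xf^{x_X}$ satisfies the hypothesis with $k-1$. Apply the inductive hypothesis and Eq. 8. □

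The hypothesis always holds for $k=\max_xk(x)$.

## C Proof of Theorem 1

The proof rests on three lemmas. Write $S(U)=\bigoplus_aS_a(U)$ for the symmetric algebra of $U$. We use the following facts about polynomial functors in characteristic zero [16], [17].

- **(S1)** Every polynomial functor is a direct sum of Schur functors. Those occurring in $S_{a_1}\otimes\dots\otimes S_{a_i}$ have at most $i$ rows. Each Schur functor with at most $i$ rows is a summand of such a product.
- **(S2)** In $S(U)^{\otimes(i+1)}=S(\mathbb R^{i+1}\otimes U)$, the components with $i+1$ rows form the ideal generated by the minors of size $i+1$.

A *system* $F$ on $V$ assigns vector spaces to the subspaces of $V$ and compatible maps to inclusions. Define the complex

$$C^V_t(F)=\bigoplus_{U_0\subsetneq\dots\subsetneq U_t=V}F(U_0),$$

whose differential is the alternating sum of the deletions of $U_0,\dots,U_{t-1}$. Write $\Gamma^V_t(F)$ for its homology. The complex is exact in $F$.

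Let $P_W(U)$ be $\mathbb R$ if $W\subseteq U$ and $0$ otherwise. A poset with a least element is contractible, so $\Gamma_t^V(P_W)=0$ except for $\Gamma_0^V(P_V)=\mathbb R$. Every system has a resolution whose $t$-th term is

$$\bigoplus_W\Gamma^W_t(F)\otimes P_W.\tag{9}$$

To see this, lift each $\Gamma_0^W(F)$ to $F(W)$. The resulting map onto $F$ is surjective by induction on dimension. By the long exact sequence, its kernel has $\Gamma_t^W$ equal to $\Gamma_{t+1}^W(F)$, and we repeat.

**Lemma 3.** *If $F$ is a direct sum of Schur functors with at most $i$ rows, then $\Gamma^V_t(F)=0$ for $t+i<\dim V$.*

Proof: **Statement:** $\Gamma_t^V(S_a)=0$ for all $a\ge0$ and $t\le k-2$, where $k=\dim V$.

**Base Case:** For $k\le1$ there is nothing to prove.

**Inductive Step:** Write $V=V'\oplus\mathbb Rw$, with projection $\pi$ onto $V'$. There is an exact sequence $0\to F'\to S_a\to F''\to0$, where $F''(U)=S_a(\pi U)$, and $F'(U)$ is $wS_{a-1}(U)$ if $w\in U$ and zero otherwise.

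First consider $F''$. For $W'\subseteq V'$, put $W=W'+\mathbb Rw$. The system $U\mapsto P_{W'}(\pi U)$ is a quotient of $\bigoplus P_{W''}$, where $W''$ runs over the complements of $\mathbb Rw$ in $W$. The kernel is a sum of copies of $P_W$. So this system has $\Gamma_t^V=0$ unless $W'=V'$ and $t=1$. By induction, $P_{V'}$ occurs in Eq. 9 for $S_a$ only in terms of index at least $k-2$. Pulling that resolution back along $\pi$ gives $\Gamma_t^V(F'')=0$ for $t\le k-2$.

For a chain $c$ on $V'$, let $\hat c$ be obtained by adding $\mathbb Rw$ to all its subspaces. Every cycle of $F'$ is a sum of terms $w^m\hat c$, with $m\ge1$ and $c$ a cycle in $C^{V'}(S_{a-m})$. It remains to show that these are boundaries in $C^V(S_a)$. For $m=a$ this holds because $S_0=P_0$ and $V'\ne0$.

If $c'$ is a cycle in $C^{V'}(S_a)$, then $\hat c'$ is the boundary of the usual prism, obtained by replacing each flag $(U_0,\dots,U_t)$ by

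$$\sum_j(-1)^j(U_0,\dots,U_j,U_j+\mathbb Rw,\dots,U_t+\mathbb Rw).$$

For $\alpha\in V'^*$, let $D_\alpha$ be the derivation of $S(V')$ extending $\alpha$. The shear that fixes $w$ and sends $v\in V'$ to $v+\alpha(v)w$ acts on $C^V(S_a)$. It sends $\hat c'$ to

$$\sum_m\frac{w^m}{m!}\,\widehat{D_\alpha^mc'},$$

which is therefore also a boundary. Scaling and polarizing in $\alpha$ show that every $w^m\,\widehat{D_{\alpha_1}\cdots D_{\alpha_m}c'}$ is a boundary.

It now suffices to show that each cycle $c$ in $C^{V'}(S_b)$, with $b\ge1$, is $D_\alpha$ of a cycle for some $\alpha$. Choose $\alpha\neq0$ that is nonzero on each of the finitely many subspaces occurring in $c$. Then $c$ is a cycle of the image system of $D_\alpha:S_{b+1}\to S_b$. The kernel system is $U\mapsto S_{b+1}(U\cap\ker\alpha)$. It is resolved by systems $P_W$ with $W\subseteq\ker\alpha$, so its $\Gamma^{V'}$ vanishes. Hence $c$ lifts to a cycle.

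**Conclusion:** By Eq. 9, the $t$-th term of a resolution of $S_a$ involves only $P_W$ with $\dim W\le t+1$. Since $P_W\otimes P_{W'}=P_{W+W'}$, a tensor product of $i$ such resolutions involves only $\dim W\le t+i$ in its $t$-th term. The lemma follows from (S1). □

Put $u_\lambda=\lambda^re_\lambda$, and let $N(V)\subset S(V)\otimes E(V)$ be the $S(V)$-algebra generated by these elements. It is a complex, because $\partial u_\lambda=\lambda^r$. By (E1), its $j$-th term is

$$N_j(V)=\bigoplus_{\dim W=j}S(V)N_W,$$

where $N_W$ is the $S(W)$-module generated by the products $u_B$ over bases $B$ of $W$. These generators have polynomial degree $jr$. We write $H_n(\cdot)_s$ for the part of the homology of polynomial degree $s$.

**Lemma 4.** *$H_n(N(V))_s=0$ whenever $s>(n+1)r$.*

Proof: Form the differential graded algebra $T(U)=N(U)\otimes\Lambda(S_r(U))$. The new generator $\xi_g$, for $g\in S_r(U)$, has homological degree 1, polynomial degree $r$ and differential $g$. This construction is compatible with inclusions of subspaces.

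Choose a basis of $S_r(U)$ consisting of powers $\lambda_a^r$. The elements $\xi_{\lambda_a^r}-u_{\lambda_a}$ are cycles, and their ordered products form a basis of $T(U)$ over $N(U)$. Hence

$$H_n(T(U))_s\cong\bigoplus_iH_{n-i}(N(U))_{s-ir}\otimes\Lambda^i(S_r(U)).\tag{10}$$

In particular, the asserted vanishing for $N(U)$ implies the same vanishing for $T(U)$. We use induction on $k=\dim V$.

**Base Case:** For $k=0$, the complex is $\mathbb R$ in degree zero.

**Inductive Step:** The homology of $N(V)$ vanishes for $n\ge k$, since $\partial$ is injective on $E_V$. Fix $n<k$ and $s>(n+1)r$, and work in polynomial degree $s$. By Eq. 10 it is enough to show $H_n(T(V))=0$.

The total complex $C^V(T)$ contains $T(V)$ as its part with $t=0$. The quotient has a finite filtration by sums of complexes $T(U)$ with $U\ne V$, shifted by $t\ge1$. By induction it has no homology in degrees at most $n+1$. Thus $H_n(T(V))\cong H_n(C^V(T))$.

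Now filter $T$ by the homological degree $j$ of its factor $N$. The layers are direct sums of Koszul complexes $K^W$, shifted by $j=\dim W$. Here $K^W(U)=0$ unless $U\supseteq W$. Choosing $V=W\oplus V'$ and writing $U=W\oplus U'$ with $U'\subseteq V'$, we have

$$K^W_i(U)=N_W\otimes S(U')\otimes\Lambda^i\big(S_r(W\oplus U')\big).$$

It suffices to prove $\Gamma_t^{V'}(H_i(K^W)_s)=0$ for $j+i+t=n$. Since $i+t<\dim V'$, Lemma 3 applies once we show that $H_i(K^W)_s$, as a polynomial functor of $U'$, has at most $i$ rows.

By (S1), $K_i^W$ has at most $i+1$ rows and $K^W_{i-1}$ has at most $i$. So the part $Z\subseteq K_i^W$ with $i+1$ rows, taken in all polynomial degrees, consists of cycles. The exterior power is a summand of a direct sum of $i$-fold tensor products of symmetric powers of $U'$. The minors in (S2) are linear in each tensor factor. Therefore $Z$ is an $S(U)$-module generated by elements of degree $jr$ in $N_W$ and degree one in $S(U')$.

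These generators have polynomial degree $(j+i)r+1\le nr+1\le s-r$. Every element of $Z_s$ is thus a sum of products $gz$, with $g\in S_r(U)$ and $z$ a cycle. Such a product is the boundary of $\xi_gz$. Hence no component with $i+1$ rows survives in $H_i(K^W)_s$. □

We return to splines. At a point $x$, put $V=V_x$ and $k=k(x)$. Choose coordinates $z$ along $X(x)$ that vanish at $x$, so that $R=S(V)[z]$. Write $\omega_x(f)=\sum_s\omega_{x,s}$ according to the degree in $S(V)$.

**Lemma 5.** *(a) If $f$ has the form of Eq. 2 near $x$, then $\omega_x(f)\in N_V[z]$.*

*(b) Suppose that $f$ has degree at most $d$, and that $\omega_{x,s}\in N_{V_x}[z]$ for all $x$ and all $s\le rk(x)$. Then $f$ has the form of Eq. 2 with $j\le p$ and $\deg q+jr\le d$.*

Proof: (a) Add the hyperplanes of the representation to $\mathcal H$. Near $x$, each term is a polynomial times $h_I\prod_{\lambda\in I}\lambda^r$, with $I$ a tuple in $V$. Expanding $h_I$ over independent subtuples gives the claim.

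(b) Let $\mathcal A$ be the span of the permitted terms. It is closed under taking local models, since this only replaces some factors $\lambda_+^r$ by $\lambda^r$ or $0$. By Lemma 2 it suffices to show $f^x\in\mathcal A$ for every $x$. We use induction on $k=k(x)$.

**Base Case:** For $k=0$, the local model is a polynomial.

**Inductive Step:** By the inductive hypothesis, part (a) and Lemma 1(b), we have $\partial\omega_x(f)\in N_{k-1}(V)[z]$. Let $\alpha$ be the coefficient of a monomial in $z$ in $\omega_{x,s}$, with $s>kr$. Then $\partial\alpha$ is a cycle in $N_{k-1}(V)_s$. Lemma 4 gives $\alpha'\in N_V$ with $\partial\alpha'=\partial\alpha$, and injectivity gives $\alpha=\alpha'$.

The degrees $s\le kr$ are covered by assumption. Hence

$$\omega_x(f)=\sum_B\chi(B)\,q_B\,u_B,$$

and by homogeneity we may take $\deg q_B\le d-kr$. Put $g=\sum_Bq_B\prod_{\lambda\in B}\lambda_+^r\in\mathcal A$.

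All hyperplanes of $f^x-g$ contain $X(x)$, and its symbol there is zero. By Lemma 2 on $\mathbb R^p$, it is a linear combination of local models $(f^x)^y-g^y$ with $y\notin X(x)$. These lie in $\mathcal A$ by Eq. 8 and the inductive hypothesis. □

**Theorem 1.** *A spline is an order-$r$ PAM exactly when Eq. 4 holds at every point, and the representation can preserve the degree.*

Proof: For necessity take $g_x=f$. Conversely, assume Eq. 4 and fix $x$. A polynomial that is $o(|y-x|^{kr})$ on an open cone at $x$ lies in $\mathfrak m_x^{kr+1}$, where $\mathfrak m_x$ is the ideal of $x$. This applies to all pieces of $f-g_x$ adjacent to $x$. Computing symbols at a nearby generic point of $X(x)$ and using Lemma 5(a), we obtain

$$\omega_x(f)\in N_V[z]+\mathfrak m_x^{kr+1}\otimes E_V.$$

So for $s\le kr$, the value of $\omega_{x,s}$ at $z=z(x)$ lies in $N_V$. The same holds at all nearby points of $X(x)$, with the same symbol. A polynomial whose values on an open set lie in a subspace has its coefficients in that subspace. Thus $\omega_{x,s}\in N_V[z]$, and Lemma 5(b) applies. □

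## D Proof of Theorem 2

*Order $kr$ is necessary for the $k$-fold jumps, order $kr+1$ is sufficient, and in the plane the only remaining obstruction is $\theta$.*

Proof: By Lemma 1(a) and (E2), the jumps at $x$ vanish to order $m$ exactly when $\omega_{x,s}=0$ for all $s<m$.

(a) This follows from Lemma 5(a), since $N_V$ begins in degree $kr$.

(b) We check the hypothesis of Lemma 5(b). For $k=0$ it is automatic. For $k=1$ it holds because the jump of a $C^{r-1}$ spline across $\{\ell=0\}$ is divisible by $\ell^r$. For $k\ge2$, all components with $s\le kr$ are zero.

(c) Every order-$r$ PAM is $C^{r-1}$. By Lemma 5, it remains to show that $\omega_{x,2r}\in N_V$ at a vertex if and only if $\theta_x(f)=0$.

With the counterclockwise orientation, the coefficient of $e_\ell$ in $\partial\omega_x(f)$ is the sum of the changes at the two rays of $\{\ell=0\}$. This is checked on $1$, $h_\lambda$ and $h_\lambda h_\mu$, and extends by linearity. Hence $\partial\omega_{x,2r}=\sum_i\bar q_iu_{\ell_i}$.

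Let $L$ be the real span of the $u_\lambda$, so that $N_1(V)_{2r}=S_r\otimes L$ and $\partial:L\to S_r$ is onto. The boundaries in $S_r\otimes L$ are spanned by $\partial u\otimes u'-\partial u'\otimes u$, for $u,u'\in L$. They contain $S_r\otimes\ker\partial$, so the quotient by them is $\mathrm{Sym}^2(S_r)$. The class of $\partial\omega_{x,2r}$ in this quotient is $\theta_x(f)$. Injectivity of $\partial$ on $E_V$ finishes the proof. □

## E Proof of Theorem 3

We first prove a division lemma. Say that a spline has *contact $b$* if the pieces on the two sides of each wall in $\{\ell_i=0\}$ differ by a multiple of $\ell_i^b$. A $C^{b-1}$ spline has contact $b$.

**Lemma 6.** *Let $a\ge1$ and $b\ge0$. Let $f$ be a spline on $\mathbb R^p$ of degree at most $d$ and contact $a+b$, all of whose hyperplanes pass through $0$. Then*

$$f=q+\sum_i\ell_i^a\,g_i,$$

*where $q$ is a polynomial of degree at most $d$, and the $g_i$ are splines on the same hyperplanes with contact $b$ and degree at most $d-a$.*

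Proof: Subtract one piece, so that $f$ vanishes on a chamber $C_0$. Let $\mathfrak a\subset R$ be the ideal generated by the $\ell_i^a$. Walking from $C_0$ across walls shows that every piece of $f$ lies in $\mathfrak a$. Let $M$ be the graded $R$-module of splines on these hyperplanes that have contact $b$ and vanish on $C_0$. We must show $f\in\mathfrak aM$.

Let $g$ have contact $a+b-1$ and vanish on $C_0$. With two sets of variables $x,y$, consider the tuple

$$\tilde g(t)=\big(g_C(tx+(1-t)y)\big)_C\quad\text{modulo }\mathfrak a\text{ in the variables }x.$$

Its difference across a wall is a multiple of $(t\ell_i(x)+(1-t)\ell_i(y))^{a+b-1}$. Modulo $\ell_i(x)^a$, this is divisible by $\ell_i(y)^b$. Tensor products over $\mathbb R$ preserve kernels, so $\tilde g(t)\in(R/\mathfrak a\otimes_{\mathbb R}M)[t]$.

Let $\mu:R/\mathfrak a\otimes_{\mathbb R}M\to M/\mathfrak aM$ be multiplication. It annihilates multiples of $x_j-y_j$. The preceding paragraph applies to $f$ and to its piecewise partial derivatives $f_j$. Therefore

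$$\frac{d}{dt}\,\mu\big(\tilde f(t)\big)=\sum_j\mu\big((x_j-y_j)\tilde f_j(t)\big)=0.$$

At $t=0$, the value of $\mu(\tilde f(t))$ is the class of $f$. At $t=1$ it is zero, since all pieces of $f$ lie in $\mathfrak a$. Thus $f\in\mathfrak aM$, and taking homogeneous components gives the degree bound. □

**Theorem 3.** *Every $C^{pr-1}$ spline has the form of Eq. 6.*

Proof: **Statement:** Let $\Omega$ be open and convex, possibly unbounded, with $k(x)\le k$ throughout. Then every spline of contact $kr$ and degree at most $d$ has the form of Eq. 6 with $|I|\le k$, using only hyperplanes that meet $\Omega$.

**Base Case:** For $k=0$, the spline is a polynomial.

**Inductive Step:** Local models inherit the contact and the degree bound. By Lemma 2 we may replace $f$ by some $f^x$, and we place the origin at $x$. Lemma 6 gives $f^x=q+\sum_i\ell_i^rg_i$, where each $g_i$ has contact $(k-1)r$ and degree at most $d-r$.

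Each open half-space $\{\pm\ell_i>0\}$ misses $X(x)$, so it meets only flats of codimension at most $k-1$. By induction, $g_i$ agrees there with a sum $G_i^\pm$ of the required form, with at most $k-1$ truncated factors per term. Now use

$$\ell_i^rg_i=(\ell_i)_+^r\,(G_i^+-G_i^-)+\ell_i^rG_i^-.$$

**Conclusion:** The case $k=p$ is the theorem. □

## F Proof of Theorem 4

*The condition in Eq. 4 is sharp for all $k,r\ge2$, and the smoothness in Theorem 3 cannot be lowered.*

Proof: (a) Choose constants with $x^{r-1}t=\sum_ic_i(x+a_it)^r$, and put

$$F_2(x,t)=\mathbb 1(t>0)\Big[x^{r-2}t^2\,x_+^r-x^{r-1}t\sum_ic_i(x+a_it)_+^r\Big],$$

$$\beta(s,t)=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}i(s-it)_+^r,\qquad F_k=F_2(x,t)\prod_{j=1}^{k-2}\beta(s_j,t).$$

For $t>0$, the bracket vanishes when $|x|/t$ is large, and $\beta$ vanishes outside $0\le s\le(r+1)t$. So $F_k$ is homogeneous of degree $kr$ and supported in a cone $\{|x|,|s_j|\le Ct\}$. It has the form of Eq. 2 on $\{t>0\}$ and vanishes near every other nonzero point. Its $j$-fold jumps vanish to order $jr$, by Theorem 2(a) away from $0$ and by homogeneity at $0$. We show by induction that it is not a PAM near $0$.

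**Base Case:** Eq. 5 gives

$$\theta_0(F_2)=\pm\big(x^r\odot x^{r-2}t^2-x^{r-1}t\odot x^{r-1}t\big)\ne0,$$

so Theorem 2(c) applies.

**Inductive Step:** Put $s=s_{k-2}$, and take the jump of $\partial^r/\partial s^r$ across $\{s=0\}$ at generic points. A term of Eq. 2 contributes zero unless exactly one of its $\lambda_i$ is proportional to $s$. In that case it contributes a constant times the restriction of its remaining factors. The operation therefore preserves the form of Eq. 2. It sends $F_k$ to $r!\,F_{k-1}$, so a representation of $F_k$ would give one of $F_{k-1}$.

(b) Place the origin in $\Omega$. Take $n=pr+p-1$ vectors in an open half-space, any $p$ of them independent. Their multivariate truncated power $f$ is a nonzero spline on hyperplanes through $0$. It is homogeneous of degree $n-p=pr-1$, belongs to $C^{pr-2}$, and is supported in the pointed cone spanned by the vectors [18].

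If $f$ were an order-$r$ PAM, Theorem 2(a) would force all its $p$-fold jumps to be zero. Let $k<p$ be the largest codimension with a nonzero symbol, where $k=0$ is allowed. By Lemma 2, that symbol is the same at all generic points of $X\cap\Omega$, for a linear subspace $X$ of positive dimension. Some of these points lie outside the pointed cone, where the symbol is zero. This is a contradiction. □

## G Size and Limitations

By Section A and Theorem 1, every representable spline of degree at most $d$ is computed by a sum of trees with at most $d$ gates on each path. For a spline with $m$ hyperplanes, Eq. 6 has at most $\binom{p+d}{p}\sum_{j\le p}\binom mj$ unknown coefficients, which can be found by solving a linear system.

We have not bounded the number of additional hyperplanes used in Theorems 1 and 2. In codimension $k\ge3$, Lemma 5 confines every obstruction beyond Theorem 2(a) to the single degree $kr$, and Theorem 4 shows that such obstructions occur for $r\ge2$. We have not described them by a formula like Eq. 5.
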